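# Sharp Stepsizes and Rates for Tabular PPO-Clip with Reverse KL Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Liu, Zhang and Wen proved that tabular PPO-Clip with exact advantages, an exploratory start distribution and a KL penalty converges linearly when its total inner stepsize is small. We determine how far their stepsize and rate can be improved for the reverse KL penalty. Let $\lambda$ be the penalty weight, $\gamma$ the discount factor and $\varepsilon$ the smaller clipping threshold. With one inner step, or with the clip removed, every stepsize below $4(1-\gamma)/\lambda$ gives monotone linear convergence regardless of the rewards, and the constant 4 is optimal. With two or more clipped inner steps, the largest total stepsize that is safe for all MDPs and reference policies is only $\Theta(\varepsilon(1-\gamma)/r_{\max})$. This holds for runs started at the reference policy, $\lambda\le r_{\max}$, and small or standard clipping thresholds. The obstruction is a two-action example in which clipping itself keeps the policy away from the optimum forever. For total stepsizes up to a small constant times this threshold, we also find the optimal worst-case exponent of linear convergence, including its leading constant. For forward KL we give upper and lower stepsize bounds that match in order in special cases.

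## 1 Introduction

Proximal Policy Optimization (PPO) [2] and its actor-only descendants [3, 4] are standard tools for post-training language models. They take several gradient steps on a surrogate in which probability ratios are clipped. Often the surrogate also contains an unclipped divergence penalty toward a reference policy. Both devices are meant to make training stable.

Dai et al. [1] analyzed this combination for tabular softmax policies. Under reverse KL regularization they prove global linear convergence when the sum $S$ of the inner stepsizes is below a bound of order at most
$$(1-\gamma)^2\min\{\varepsilon,1-\gamma\}/r_{\max}.$$
Their exponent of convergence is at most $S\lambda c_u e^{-4|\mathcal A|V_{\max}/\lambda}$. Here $V_{\max}=r_{\max}/(1-\gamma)$, and $c_u$ is the smallest start probability.

The stepsize condition has a surprising feature: a tighter clip, which should be safer, demands a smaller stepsize. We show that this feature is necessary, although most of the dependence on the horizon is not. We also show that the factor $4|\mathcal A|$ in the rate can be replaced by 1, and by nothing smaller.

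**Contributions.** All results concern exact gradients, tabular softmax policies, and a start distribution and reference policy with full support.

(1) For reverse KL with one inner step, or with the clip removed, the exact worst-case stepsize threshold is $4(1-\gamma)/\lambda$ (Theorem 4.3). This includes entropy-regularized softmax policy gradient. The proof replaces smoothness by the two-point logarithmic Sobolev inequality.

(2) For every $K\ge2$ and small enough $\lambda$, clipping can destroy convergence with $K$ inner steps of size $O(\varepsilon(1-\gamma)/r_{\max})$ (Theorem 4.5). Without the clip, the same run converges. For $\lambda\le r_{\max}$ and runs started at the reference policy, the critical total stepsize is $\Theta(\varepsilon(1-\gamma)/r_{\max})$ in the worst case over MDPs and reference policies (Corollary 4.6). Both statements assume that the clipping thresholds satisfy Assumption 4.4, which covers the usual choices.

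(3) Suppose the run starts at the reference policy and $S\le\varepsilon(1-\gamma)/(40(r_{\max}+\lambda))$. Under reverse KL, no action probability falls below $c_{\rm ref}e^{-V_{\max}/\lambda}$, where $c_{\rm ref}$ is the smallest reference probability. The value gap decays with exponent $2S\lambda c_uc_{\rm ref}e^{-V_{\max}/\lambda}$. Neither quantity can be improved by any constant factor (Lemma 4.7, Theorem 4.8 and Proposition 4.9).

(4) For forward KL our results are partial. For a uniform reference policy, we locate the reward-free one-step threshold within a factor of 2. For small $\varepsilon$, the multi-step bounds match in order when $r_{\max}/\lambda$ is a constant that is at least 2 (Section 4.1).

**Related Work.** Agarwal et al. [5] proved statewise improvement of softmax policy gradient for small stepsizes and analyzed the log barrier. For entropy regularization, Mei et al. [6] obtained linear convergence with a stepsize of order $(1-\gamma)^3$. Their rate for MDPs involves the smallest probability along the trajectory, which they do not bound explicitly. For bandits they allow stepsizes up to $1/\lambda$ through a contraction of the logit residual, an idea we reuse in Theorem 4.8.

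The work closest to (1) is by Liu, Li and Wei [7]. They allow every constant stepsize without regularization, and with entropy regularization a wider range than [6] that still depends on the reward bound. We follow their strategy of bounding the improvement at each state directly. Li et al. [8] proved exponential lower bounds without regularization. Labbi et al. [9] give explicit bounds for regularized stochastic methods, exponential in $1/\lambda$ in the KL case.

Variants of PPO-Clip are analyzed in [10, 11, 12, 13], and a stochastic regularized version in [14]. Huang et al. [15] obtain guarantees for a PPO variant by showing that clipping stays inactive, as we do in Lemma 3.6. To our knowledge, none of these works gives matching bounds on the stepsize or on the exponent.

**Notation.** We write $\|x\|_{\rm span}=\max_ax_a-\min_ax_a$ and $\mathbf H(p)=\operatorname{diag}(p)-pp^\top$. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$. The logistic function is $\sigma(z)=1/(1+e^{-z})$. Functions of vectors and inequalities between vectors are coordinatewise.

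## 2 Preliminary

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite discounted MDP with $|\mathcal A|\ge2$, and let $\pi_\theta(a|s)\propto e^{\theta_{sa}}$. Put $D_f(p,q)=\sum_aq_af(p_a/q_a)$. We use $f(x)=x\log x$ (reverse KL) and $f(x)=-\log x$ (forward KL). For $\lambda>0$, the regularized value is $\tilde V^\pi=V^\pi-\lambda V_f^\pi$, where
$$V^\pi(s)=\mathbb E_{s,\pi}\sum_{j\ge0}\gamma^jr(s_j,a_j),\qquad V_f^\pi(s)=\mathbb E_{s,\pi}\sum_{j\ge0}\gamma^jD_f(\pi(s_j),\pi_{\rm ref}(s_j)).$$
The optimal value $\tilde V^*$ is the fixed point of the regularized Bellman operator $\mathcal T$, which is a $\gamma$-contraction in $\|\cdot\|_\infty$. The *value gap* of $\pi$ is $\|\tilde V^*-\tilde V^\pi\|_\infty$. The following assumption, taken from [1], is in force throughout.

**Assumption 2.1.** Rewards lie in $[0,r_{\max}]$ with $r_{\max}>0$. The start distribution $u$ has $c_u=\min_su(s)>0$, and $c_{\rm ref}=\min_{s,a}\pi_{\rm ref}(a|s)>0$.

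PPO-Clip has inner stepsizes $\eta_1,\dots,\eta_K\ge0$ with sum $S>0$. Its clipping thresholds are $\varepsilon_l\in(0,1)$ and $\varepsilon_h>0$, and we put $\varepsilon=\min\{\varepsilon_l,\varepsilon_h\}$. From a finite $\theta_{1,1}$ it iterates
$$\theta_{n,k+1}=\theta_{n,k}+\eta_k\nabla\mathcal L_n(\theta_{n,k})\quad(1\le k\le K),\qquad\theta_{n+1,1}=\theta_{n,K+1}.$$
To define $\mathcal L_n$, write $\pi_{n,k}=\pi_{\theta_{n,k}}$ and $\tilde V_n=\tilde V^{\pi_{n,1}}$, and set
$$Q_n(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)\tilde V_n(s'),\qquad\tilde A_n(s,a)=Q_n(s,a)-\pi_{n,1}(s)^\top Q_n(s).$$
Let $\nu_n(s)=\sum_j\gamma^j\Pr(s_j=s)$ under $u$ and $\pi_{n,1}$, so that $c_u\le\nu_n(s)\le1/(1-\gamma)$. With $w=\pi_\theta(a|s)/\pi_{n,1}(a|s)$, the surrogate is
$$\mathcal L_n(\theta)=\sum_s\nu_n(s)\Big[\mathbb E_{a\sim\pi_{n,1}(s)}\min\{w\tilde A_n,\ \operatorname{clip}(w;1-\varepsilon_l,1+\varepsilon_h)\tilde A_n\}-\lambda D_f(\pi_\theta(s),\pi_{\rm ref}(s))\Big].$$

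For $p=\pi_{n,k}(s)$ and $q=\pi_{\rm ref}(s)$, the block of its gradient at $s$ is
$$g_{n,k}(s)=\nu_n(s)\,\mathbf H(p)\big(b-\lambda f'(p/q)\big).\tag{2.1}$$
Here $b_a=\tilde A_n(s,a)$, except that $b_a=0$ when action $a$ is *clipped*. This happens if $\tilde A_n(s,a)>0$ and $w>1+\varepsilon_h$, or if $\tilde A_n(s,a)<0$ and $w<1-\varepsilon_l$. A step is *unclipped* if no action is clipped. When $K=1$, every step is unclipped. *Removing the clip* means always taking $b=\tilde A_n(s,\cdot)$.

We measure the initialization by
$$W=V_{\max}+\max\{0,-\min_s\tilde V_1(s)\}.$$
If $\pi_{1,1}=\pi_{\rm ref}$, then $W=V_{\max}$. Whenever $\tilde V_n\ge\tilde V_1$, we have $V_{\max}-W\le Q_n\le V_{\max}$.

Several examples use the *two-action bandit*. It has one state, rewards $(\Delta,0)$ and reference policy $(q,1-q)$ with $q=\sigma(z_{\rm ref})$. The value of $(p,1-p)$ is $(p\Delta-\lambda R(p))/(1-\gamma)$, where $R$ is its divergence from the reference. Within one outer iteration, let $z_k$ be the logit difference, $p_k=\sigma(z_k)$ and $t=\eta_k/(1-\gamma)$. Then (2.1) becomes
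$$z_{k+1}=z_k+2t\sigma'(z_k)\big[\chi_k\Delta-\lambda R'(p_k)\big],\tag{2.2}$$
$$\chi_k=(1-p_1)\mathbb 1\{p_k\le(1+\varepsilon_h)p_1\}+p_1\mathbb 1\{1-p_k\ge(1-\varepsilon_l)(1-p_1)\}.$$
For reverse KL, $R'(p_k)=z_k-z_{\rm ref}$. For forward KL, $R'(p_k)=(p_k-q)/\sigma'(z_k)$.

## 3 Properties of the regularized softmax step

### 3.1 A reward-free ascent inequality

Define the statewise objective
$$F_{n,s}(p)=p^\top Q_n(s)-\lambda D_f(p,\pi_{\rm ref}(s)).$$
It satisfies $F_{n,s}(\pi_{n,1}(s))=\tilde V_n(s)$ and $\max_pF_{n,s}(p)=(\mathcal T\tilde V_n)(s)$. An unclipped step adds the vector
$$x=t\,\mathbf H(p)\nabla F_{n,s}(p),\qquad t=\eta_k\nu_n(s),$$
to the logits at $s$. We bound its effect without assuming that $x$ is small. The tool is the following known inequality, in which $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

**Lemma 3.1** (Two-point logarithmic Sobolev inequality [16], [17, Theorem 5.2]). *Let $\alpha,\beta>0$, and let $Y$ take the values $\alpha^2,\beta^2$ with probabilities $v,1-v$. Then*
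$$\operatorname{Ent}(Y)\le v(1-v)\,\frac{\log v-\log(1-v)}{2v-1}\,(\beta-\alpha)^2,$$
*where the coefficient is extended by continuity.*

The logarithmic mean dominates the geometric mean. The coefficient is therefore at most $\sqrt{v(1-v)}\le1/2$.

**Lemma 3.2** (Ascent inequality). *Let $t>0$, $Z=\sum_ap_ae^{x_a}$, $p'=pe^x/Z$ and*
$$I=\frac1Z\sum_ax_a(e^{x_a}-1)\ge0.$$
*Let $B$ be the Bregman divergence of $D_f(\cdot,q)$ between $p'$ and $p$. Then*
$$F_{n,s}(p')-F_{n,s}(p)=I/t-\lambda B.\tag{3.1}$$
*For reverse KL, $B\le I/4$. For forward KL, $B\le|\mathcal A|\,\|q\|_\infty I$, and also $B\le9I$ if $\|x\|_{\rm span}\le1/2$.*

*Proof.* Put $G=\nabla F_{n,s}(p)$. Then $x_a=tp_a(G_a-p^\top G)$ and $\sum_ax_a=0$, so
$$\langle G,p'-p\rangle=\sum_ap'_a(G_a-p^\top G)=\frac1{tZ}\sum_ax_ae^{x_a}=I/t.$$
This gives (3.1). For the bounds we may assume $x\ne0$, so that $\min x<0<\max x$.

For reverse KL, $B=\mathrm{KL}(p'\|p)$, and hence $ZB=\operatorname{Ent}(e^{x_a})$ with $a\sim p$. Let $\alpha=e^{\min x/2}$ and $\beta=e^{\max x/2}$. Replace $e^{x_a}$ by the variable on $\{\alpha^2,\beta^2\}$ with the same mean. By convexity of $y\log y$, this does not decrease the entropy. Lemma 3.1 then gives $ZB\le(\beta-\alpha)^2/2$.

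Cauchy–Schwarz applied to $\int_0^ye^{v/2}dv$ gives $y(e^y-1)\ge4(e^{y/2}-1)^2$. Keeping only the two extreme coordinates of $x$, we obtain
$$ZI\ge4(\beta-1)^2+4(1-\alpha)^2\ge2(\beta-\alpha)^2\ge4ZB.$$

For forward KL, put $w_a=p'_a/p_a$ and $\ell_a=\log w_a$. Since $w\log w\ge w-1$,
$$B=\sum_aq_a(w_a-1-\ell_a)\le\sum_aq_a(w_a-1)\ell_a.$$
Since $\sum_ax_a=0$, we also have $|\mathcal A|I=\sum_{a<a'}(w_a-w_{a'})(\ell_a-\ell_{a'})$, a sum of nonnegative terms. A pair with one ratio at least 1 and the other below 1 contributes at least $(w_a-1)\ell_a+(w_{a'}-1)\ell_{a'}$. Every action belongs to such a pair. Hence $B\le|\mathcal A|\|q\|_\infty I$.

Finally, let $d=\|x\|_{\rm span}\le1/2$. Then $|x_a|,|\ell_a|\le d$. This gives $B\le e^{1/2}d^2$ and $I\ge e^{-1}\|x\|_2^2\ge e^{-1}d^2/2$, so $B\le2e^{3/2}I\le9I$. ∎

Steps with $\eta_k=0$ do nothing, and we delete them in the proofs below. For a fixed $\vartheta<1$, call a step *ascending* if it is unclipped and satisfies $t\lambda B\le\vartheta I$ at every state.

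**Lemma 3.3** (Ascent implies linear convergence). *For either regularizer, the following hold.*

*(i) If all steps of outer iteration $n$ are ascending, then $\tilde V_{n+1}\ge\tilde V_n$.*

*(ii) If all steps of the run are ascending, there is $\zeta\in(0,1]$, depending on the instance, the initialization and the stepsizes, such that for all $n$*
$$\|\tilde V^*-\tilde V_{n+1}\|_\infty\le(1-\zeta(1-\gamma))\|\tilde V^*-\tilde V_n\|_\infty.$$

*Proof.* By (3.1), $F_{n,s}$ does not decrease during the inner loop. The evaluation operator of $\pi_{n+1,1}$ maps $\tilde V_n$ to $(F_{n,s}(\pi_{n+1,1}(s)))_s$. It is monotone, so iterating it gives
$$\tilde V_{n+1}(s)\ge F_{n,s}(\pi_{n+1,1}(s))\ge\tilde V_n(s).\tag{3.2}$$
This proves (i).

For (ii), center the logits at each state. The updates preserve centering. We first show that the logits stay bounded. For forward KL, $F_{n,s}(p)\ge\tilde V_1(s)$ gives $\lambda D_f(p,q)\le W$ at every iterate, which bounds $p$ away from zero.

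For reverse KL we use the boundary-repulsion argument of [1]. The gradients (2.1) are uniformly bounded. Coordinate $a$ has the sign of
$$Q_n(s,a)-p^\top Q_n(s)-\lambda\log(p_a/q_a)+\lambda\mathrm{KL}(p\|q),$$
so it is nonnegative when $p_a\le p_0:=c_{\rm ref}e^{-W/\lambda}$. A centered logit satisfies $\theta_a\ge\log p_a$. It can therefore decrease only from a value above $\log p_0$, and only by a bounded amount. The logits are thus bounded below, and they are bounded above because they sum to zero.

Consequently there are constants $X$ and $c>0$ with $\|x\|_\infty\le X$ and $\min_ap_a\ge c$ throughout the run. We have $I\ge e^{-2X}\|x\|_2^2$. Also $v^\top\mathbf H(p)v\ge c\|\Pi v\|_2^2$, so $\|x\|_2\ge tc\|\Pi\nabla F_{n,s}(p)\|_2$. For both regularizers $F_{n,s}$ is $\lambda c_{\rm ref}$-strongly concave, which gives
$$\|\Pi\nabla F_{n,s}(p)\|_2^2\ge2\lambda c_{\rm ref}\big(\max F_{n,s}-F_{n,s}(p)\big).$$
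The first inner step gains at least $(1-\vartheta)I/t$, with $t\ge\eta_1c_u$. It therefore closes a fixed fraction $\zeta$ of the gap in $F_{n,s}$. By (3.2), $\tilde V_{n+1}\ge(1-\zeta)\tilde V_n+\zeta\mathcal T\tilde V_n$. The claim follows because $\mathcal T$ is a $\gamma$-contraction. ∎

The next lemma gives the limits of what such an argument can prove.

**Lemma 3.4** (Instability). *Let $K=1$ and $\tau=\eta_1\lambda/(1-\gamma)$. Run the two-action bandit with $q=1/2$ from its reference policy. Under reverse KL with $\tau>4$, there are arbitrarily small $\Delta>0$ for which the value gap does not tend to zero. Under forward KL with $\tau>2$, there is some $\Delta>0$ with this property.*

*Proof.* The optimal logit is $z^*=\Delta/\lambda$ for reverse KL and $z^*=\operatorname{arsinh}(\Delta/\lambda)$ for forward KL. Put $p^*=\sigma(z^*)$. The derivative of the map (2.2) at $z^*$ is, respectively,
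$$1-2\tau p^*(1-p^*)\qquad\text{and}\qquad1-\tau\big((p^*)^2+(1-p^*)^2\big).$$
It is below $-1$ for all small $\Delta$ in the first case, and for all large $\Delta$ in the second. An orbit can then converge to $z^*$ only by hitting it.

The difference between the $n$-th iterate and $z^*$ is a real-analytic function of $\Delta\in\mathbb R$. Its derivative at $\Delta=0$ is $-(1-\tau/2)^{n-1}/\lambda\ne0$. Hence the orbit hits $z^*$ for only countably many $\Delta$. By strict concavity in $p$, the value gap tends to zero only if the orbit tends to $z^*$. ∎

### 3.2 Size of the surrogate gradient

Both $\nu_n(s)$ and $\tilde A_n(s,a)$ can be of order $1/(1-\gamma)$. A standard renewal argument shows that, after averaging over actions, their product costs only one factor of the horizon.

**Lemma 3.5.** *With $\pi=\pi_{n,1}$, every state satisfies*
$$\nu_n(s)\sum_a\pi(a|s)|\tilde A_n(s,a)|\le2V^\pi(u)+2\lambda V_f^\pi(u).$$

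*Proof.* Consider any nonnegative reward, with value $U$ and advantage $A$ under $\pi$. Start from $(s,a)$ and let $T\in\{1,2,\dots,\infty\}$ be the first return time to $s$. Let $R_a\ge0$ be the expected discounted reward before $T$. Put $E_a=1-\mathbb E\gamma^T>0$ and $\bar E=\sum_a\pi(a|s)E_a$.

Then $A(s,a)=R_a-E_aU(s)$. This has mean zero under $\pi(s)$, so $\sum_a\pi(a|s)|A(s,a)|\le2\bar EU(s)$. Let $h$ be the expected discount at the first visit to $s$ when starting from $u$. Then $\nu_n(s)=h/\bar E$ and $hU(s)\le U(u)$. Hence $\nu_n(s)\sum_a\pi(a|s)|A(s,a)|\le2U(u)$.

Apply this to the rewards $r$ and $\lambda D_f(\pi(\cdot),\pi_{\rm ref}(\cdot))$. The difference of their advantages is $\tilde A_n$. ∎

**Lemma 3.6** (Inactive clipping). *Let $\Gamma=W+\lambda/(1-\gamma)$ and $S\le\varepsilon/(40\Gamma)$. For either regularizer, every step is ascending with $\vartheta=1/4$. At every state it satisfies $\|x\|_1\le1/2$ and $t\lambda\le1/40$.*

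*Proof.* The bound on $t\lambda$ is immediate. We use induction on $n$, assuming $\tilde V_n\ge\tilde V_1$. Then $V^{\pi_{n,1}}(u)\le W$ and $\lambda V_f^{\pi_{n,1}}(u)\le W$. Fix $s$ and write $p^1=\pi_{n,1}(s)$. By Lemma 3.5 and the definition of $V_f$,
$$\nu_n(s)\sum_ap^1_a|\tilde A_n(s,a)|\le4W,\qquad\nu_n(s)\lambda D_f(p^1,q)\le W.$$

Suppose that $\|\theta_{n,k}(s)-\theta_{n,1}(s)\|_1\le\varepsilon/2$. Then $|\log(p_a/p_a^1)|\le\varepsilon/2$, so no action at $s$ is clipped and $p\le2p^1$. For every vector $v$,
$$\|\mathbf H(p)v\|_1\le2\sum_ap_a|v_a|\le4\sum_ap^1_a|v_a|.$$
For reverse KL, the inequality $\log y\le y/e$ gives
$$\sum_ap_a^1|\log(p_a/q_a)|\le\mathrm{KL}(p^1\|q)+2/e+1/2.$$
Hence $\|g_{n,k}(s)\|_1\le20W+5\lambda/(1-\gamma)$. For forward KL, $\mathbf H(p)f'(p/q)=p-q$, so $\|g_{n,k}(s)\|_1\le16W+2\lambda/(1-\gamma)$.

Both bounds are at most $20\Gamma$. By induction on $k$, the inner path at $s$ has $\ell_1$-length at most $20\Gamma S\le\varepsilon/2$. Lemma 3.2 now gives $t\lambda B\le9I/40$ at every step. Lemma 3.3(i) gives $\tilde V_{n+1}\ge\tilde V_n$, which completes the induction. ∎

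## 4 Stepsize thresholds and rates of PPO-Clip

### 4.1 PPO-Clip for forward KL

**Theorem 4.1** (Sufficient stepsizes under forward KL). *From any finite initialization, $\tilde V_n$ increases to $\tilde V^*$ at a linear rate in each of the following cases.*

*(i) $K=1$ or the clip is removed, and*
$$\max_k\eta_k<\frac{1-\gamma}{\lambda|\mathcal A|\max_{s,a}\pi_{\rm ref}(a|s)}.$$

*(ii) $K$ is arbitrary and $S\le\varepsilon/(40\Gamma)$. For $\pi_{1,1}=\pi_{\rm ref}$, this reads $S\le\varepsilon(1-\gamma)/(40(r_{\max}+\lambda))$.*

*Proof.* All steps are ascending, by Lemma 3.2 in case (i) and by Lemma 3.6 in case (ii). Apply Lemma 3.3. ∎

For a uniform reference policy, the bound in (i) is $(1-\gamma)/\lambda$. By Lemma 3.4, no reward-free bound can exceed twice this value. The next example shows that the factor $\varepsilon$ in (ii) is necessary.

**Proposition 4.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $K=2$ and $\eta_1=\eta_2=20\varepsilon(1-\gamma)/\lambda$. Under forward KL, run the two-action bandit with $q=1/10$ and $\Delta=2\lambda$ from its reference policy. Then the value gap stays bounded away from zero.*

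*Proof.* By (2.2), each increment equals $40\varepsilon[2\chi_k\sigma'(z_k)+0.1-\sigma(z_k)]$, which has absolute value at most $40\varepsilon$. Suppose some outer iteration has $z_1\le0<z_3$. Then $z_1,z_2=O(\varepsilon)$.

The first increment is $4\varepsilon+O(\varepsilon^2)$, so the two ratios become $1\pm2\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$, at least one action is then clipped and $\chi_2\le1/2+O(\varepsilon)$. The second increment is at most $-6\varepsilon+O(\varepsilon^2)$. Thus $z_3<z_1$, a contradiction.

All outer iterates therefore have $p\le1/2$. The optimum has $p^*>1/2$, because $\Delta-\lambda R'(1/2)=0.4\lambda>0$. ∎

### 4.2 PPO-Clip for reverse KL

We begin with the case in which clipping plays no role.

**Theorem 4.3** (Exact threshold without clipping). *Suppose that $K=1$ or the clip is removed. If*
$$\max_k\eta_k<4(1-\gamma)/\lambda,$$
*then from any finite initialization $\tilde V_n$ increases to $\tilde V^*$ at a linear rate. Conversely, let $K=1$ and $\eta_1>4(1-\gamma)/\lambda$. For every $r_{\max}>0$, there is a two-action bandit on which the value gap of the run started at $\pi_{\rm ref}$ does not tend to zero.*

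*Proof.* By Lemma 3.2, all steps are ascending with $\vartheta=\lambda\max_k\eta_k/(4(1-\gamma))$. Lemma 3.3 gives the first claim, and Lemma 3.4 gives the second. ∎

A second inner step changes the picture. Near the optimum, the gradient is a small difference between a large reward term and a large penalty term. Clipping switches off part of the reward term and leaves the penalty in place. One clipped step can then undo the whole inner loop.

**Assumption 4.4.** Either (a) $\varepsilon\le1/20$, or (b) $\varepsilon_h\le\min\{0.3,\,1.5\,\varepsilon_l\}$.

Case (b) includes $(\varepsilon_l,\varepsilon_h)=(0.2,0.2)$ and $(0.2,0.28)$. We have not optimized the numerical constants below.

**Theorem 4.5** (Clipping prevents convergence). *Let Assumption 4.4 hold, let $K\ge2$, and let $\eta_1=\dots=\eta_K=\eta$ with*
$$\frac{500\,\varepsilon(1-\gamma)}{r_{\max}}\le\eta\le\frac{1-\gamma}{10K\lambda}.$$
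*There is a two-action bandit with $\Delta=r_{\max}$ and $c_{\rm ref}\ge\frac12e^{-r_{\max}/\lambda}$ with the following properties. The optimal policy plays the rewarding action with probability $\sigma(z^*)$, where $z^*\ge19\varepsilon(1-\gamma)/(\lambda S)$. Every outer iterate of PPO-Clip started at $\pi_{\rm ref}$ plays it with probability at most $1/2$. Consequently, for all $n$,*
$$\tilde V^*-\tilde V_n\ge\frac{\lambda}{1-\gamma}\log\cosh\frac{z^*}2>0.$$
*With the clip removed, the same run converges linearly.*

*Proof.* Put $t=\eta/(1-\gamma)$ and $\Lambda=Kt\lambda/2\le1/20$. Let $\omega=10\varepsilon$ in case (a), and $\omega=10\varepsilon_h$ otherwise. Then $10\varepsilon\le\omega\le\min\{15\varepsilon,3\}$. Choose
$$z^*=\omega(1-\Lambda)/\Lambda,\qquad z_{\rm ref}=z^*-\Delta/\lambda.$$
Thus $z^*$ is the optimal logit, and it has the stated lower bound. Since $t\Delta\ge500\varepsilon>\omega$, we have $z^*\le\omega/(t\lambda)<\Delta/\lambda$. Hence $-\Delta/\lambda<z_{\rm ref}<0$, which gives the bound on $c_{\rm ref}$.

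Suppose, for a contradiction, that some outer iteration has $z_1\le0<z_{K+1}$. For $\xi_k=z^*-z_k$, equation (2.2) reads
$$\xi_{k+1}=\big(1-2t\lambda\sigma'(z_k)\big)\xi_k+J_k,\qquad J_k=2t\Delta\sigma'(z_k)(1-\chi_k)\ge0.$$
Any product of at most $K$ of the factors $1-2t\lambda\sigma'(z_k)$ is at least $1-\Lambda$. Since $\xi_1\ge z^*>\xi_{K+1}$, for every $k\le K$ we obtain
$$\xi_k\ge(1-\Lambda)z^*,\qquad z^*>(1-\Lambda)\xi_k,\qquad z^*>(1-\Lambda)(z^*+J_k).$$
Because $z^*/(1-\Lambda)=z^*+\omega$, these inequalities imply
$$|z_k|\le\omega\quad\text{and}\quad J_k<\omega.\tag{4.1}$$

*No step of this iteration is clipped.* We first check that a clipped step has $1-\chi_k\ge3/8$. In case (a), this follows from $\min\{p_1,1-p_1\}\ge\sigma(-1/2)>3/8$. In case (b), if the rewarding action is clipped, then $1-\chi_k\ge1-p_1\ge1/2$. If only the other action is clipped, then $\varepsilon_l(1-p_1)<p_k-p_1\le\varepsilon_hp_1$, so $1-\chi_k=p_1>2/5$.

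Since $\sigma'(3)>0.045$, a clipped step would have
$$J_k\ge2\cdot500\varepsilon\cdot0.045\cdot\tfrac38>15\varepsilon\ge\omega.$$
This contradicts (4.1).

*Step $K$ must be clipped.* As no step is clipped, the $z_k$ increase. Let $\mu$ be the minimum of $\sigma'$ on $[z_1,z_K]$. Using $2(K-1)\ge K$, we get
$$z_K-z_1\ge2(K-1)t\lambda\mu(1-\Lambda)z^*\ge2\mu(1-\Lambda)^2\omega\ge1.8\,\mu\omega.\tag{4.2}$$

In case (a), $\mu\ge\sigma'(1/2)>0.23$, so $z_K-z_1>4\varepsilon$. On $[-1/2,1/2]$, both $\log\sigma$ and $-\log(1-\sigma)$ have slope at least $3/8$. Both log-ratios therefore exceed $1.5\varepsilon$ in absolute value. The action whose threshold equals $\varepsilon$ is clipped at step $K$, a contradiction.

In case (b), the bounds $p_K\le(1+\varepsilon_h)p_1$ and $p_1\le1/2$ give
$$z_K-z_1\le d:=\log\frac{1+\varepsilon_h}{1-\varepsilon_h}\le\min\{2.1\,\varepsilon_h,\ 0.62\}.$$
Since $|(\log\sigma')'|\le1$ and $\xi_k$ decreases, the last increment is at most $e^d$ times the preceding one. It is thus at most $de^d$, where $e^d\le13/7$. From $z_{K+1}>0$ we get $z_1>-d(1+e^d)>-1.78$. Also $z_K\le d$, so $\mu\ge\sigma'(1.78)>0.12$. Now (4.2) gives $z_K-z_1>2.16\,\varepsilon_h$, again a contradiction.

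Hence all outer iterates have $p\le1/2$. The value gap is $\lambda/(1-\gamma)$ times the KL divergence from the current policy to the optimal one. On $p\le1/2$ this divergence is smallest at $p=1/2$, where it equals $\log\cosh(z^*/2)$. The last claim follows from Theorem 4.3. ∎

The loss can be large. The gap is at least $9\varepsilon/S-\lambda/(1-\gamma)$. For $K=2$, the smallest allowed $\eta$ and small $\lambda$, this is a constant fraction of $V_{\max}$. As $\lambda\to0$ with $S$ fixed, the unregularized return of the optimal policy tends to $V_{\max}$, while no outer iterate earns more than $V_{\max}/2$.

To summarize these results, fix $\gamma,\lambda,r_{\max},\varepsilon_l,\varepsilon_h$. Call $\bar S$ *safe* if the value gap of PPO-Clip started at $\pi_{\rm ref}$ tends to zero on every instance satisfying Assumption 2.1, for all $\eta_1,\dots,\eta_K\ge0$ with $0<S\le\bar S$. Let $S_K^*$ be the supremum of the safe values.

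**Corollary 4.6** (Critical total stepsize). *Under reverse KL, $S_1^*=4(1-\gamma)/\lambda$. If $K\ge2$, $\lambda\le r_{\max}$ and Assumption 4.4 holds, then*
$$S_K^*=\Theta\Big(\frac{\varepsilon(1-\gamma)}{r_{\max}}\Big)$$
*with absolute constants.*

*Proof.* The first claim is Theorem 4.3. For the second, Lemmas 3.6 and 3.3 give $S_K^*\ge\varepsilon(1-\gamma)/(80r_{\max})$.

If $10^4\varepsilon\lambda\le r_{\max}$, apply Theorem 4.5 with two nonzero steps. This gives $S_K^*\le1000\,\varepsilon(1-\gamma)/r_{\max}$. Otherwise use a single nonzero step, which gives $S_K^*\le4(1-\gamma)/\lambda<4\cdot10^4\,\varepsilon(1-\gamma)/r_{\max}$. ∎

We turn to the rate. In [1], the factor $|\mathcal A|$ in the exponent arises from bounding the largest logit by a sum over all the others. We avoid this by exhibiting a quantity that never increases. The argument uses the fact that $Q_n$ increases with $n$.

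**Lemma 4.7** (Sharp interiority). *Under reverse KL, suppose that $S\le\varepsilon/(40\Gamma)$. Then for all $n,k,s,a$,*
$$\pi_{n,k}(a|s)\ge c_*:=\min_{s,a}\pi_{1,1}(a|s)\cdot\min_{s,a}\frac{\pi_{\rm ref}(a|s)}{\pi_{1,1}(a|s)}\cdot e^{-W/\lambda}.$$
*For $\pi_{1,1}=\pi_{\rm ref}$, we have $c_*=c_{\rm ref}e^{-V_{\max}/\lambda}$.*

*Proof.* Fix a state $s$, with current logits $\theta$ and policy $p$. Define
$$y=\theta-\log q-Q_n(s)/\lambda,\qquad\bar y=p^\top y,\qquad\Psi=\max_ay_a-\min_a\theta_a.$$
By Lemma 3.6, an inner step adds $x_a=-\tau p_a(y_a-\bar y)$ to both $\theta_a$ and $y_a$. Here $\tau=t\lambda\le1/40$ and $|x_a|\le1$. Put $D=\max y-\bar y\ge0$ and $p_{\min}=\min_ap_a$. For every action,
$$y_a+x_a=\bar y+(1-\tau p_a)(y_a-\bar y)\le\max y-\tau p_{\min}D.\tag{4.3}$$

We claim that also $\theta_a+x_a\ge\min\theta-\tau p_{\min}D$. This is clear if $x_a\ge0$. If $x_a<0$, then
$$\theta_a-\min\theta=\log\frac{p_a}{p_{\min}}\ge1-\frac{p_{\min}}{p_a}\ge\Big(1-\frac{p_{\min}}{p_a}\Big)|x_a|.$$
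Therefore $\theta_a+x_a\ge\min\theta-\tau p_{\min}(y_a-\bar y)$, which proves the claim.

Thus inner steps do not increase $\Psi$. Replacing $Q_n$ by $Q_{n+1}\ge Q_n$ does not increase it either.

Since $\Psi$ is invariant under shifts of $\theta$, we may evaluate it at $\theta=\log p$. Initially, with $p^1=\pi_{1,1}(s)$,
$$\Psi\le\max_a\log(p_a^1/q_a)+(W-V_{\max})/\lambda-\log p^1_{\min}.$$
At any time some action has $p_a\ge q_a$, so $\Psi\ge-V_{\max}/\lambda-\log p_{\min}$. Comparing the two bounds proves the lemma. ∎

Inserting this bound into the Łojasiewicz inequality of [1] would give a rate proportional to $c_*^2$. Tracking the residual $y$ instead gives the first power.

**Theorem 4.8** (Global rate under reverse KL). *Suppose that $S\le\varepsilon/(40\Gamma)$. Put*
$$\kappa=S\lambda c_uc_*,\qquad M=|\mathcal S|\sqrt{\frac W{(1-\gamma)\lambda}},\qquad Y_n=\max_s\Big\|\log\frac{\pi_{n,1}(s)}{\pi_{\rm ref}(s)}-\frac{Q_n(s)}\lambda\Big\|_{\rm span}.$$
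*Then for every $n\ge1$,*
$$\|\tilde V^*-\tilde V_n\|_\infty\le\frac{\lambda Y_1^2}{8(1-\gamma)}\exp\big(2M-2\kappa(n-1)\big).$$
*For $\pi_{1,1}=\pi_{\rm ref}$, we have $Y_1\le V_{\max}/\lambda$ and $\kappa=S\lambda c_uc_{\rm ref}e^{-V_{\max}/\lambda}$.*

*Proof.* Use the notation of the preceding proof. Inequality (4.3) and its analogue for $\min y$ show that step $k$ multiplies $\|y\|_{\rm span}$ by at most $1-\tau p_{\min}\le1-\eta_k\lambda c_uc_*$.

Let $\delta_n=\|\tilde V^*-\tilde V_n\|_1$. Since the values increase, $0\le Q_{n+1}-Q_n\le\delta_n-\delta_{n+1}$. Hence
$$Y_{n+1}\le e^{-\kappa}Y_n+(\delta_n-\delta_{n+1})/\lambda.\tag{4.4}$$

At an outer iterate, $(\mathcal T\tilde V_n)(s)=\lambda\log\sum_aq_ae^{Q_n(s,a)/\lambda}$. By Hoeffding's lemma,
$$(\mathcal T\tilde V_n-\tilde V_n)(s)=\lambda\log\sum_ap_ae^{-(y_a-\bar y)}\le\lambda Y_n^2/8.$$
The contraction property of $\mathcal T$ then gives
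$$\frac{\delta_n}{|\mathcal S|}\le\|\tilde V^*-\tilde V_n\|_\infty\le\frac{\lambda Y_n^2}{8(1-\gamma)}.\tag{4.5}$$

Once $\delta_n=0$, it stays zero and there is nothing to prove. While $\delta_n>0$, use (4.5), the bound $\kappa\le1/40$, and the inequality $\delta_n-\delta_{n+1}\le2\sqrt{\delta_n}(\sqrt{\delta_n}-\sqrt{\delta_{n+1}})$. They give
$$\frac{e^\kappa(\delta_n-\delta_{n+1})}{\lambda Y_n}\le m_n:=\sqrt{\frac{|\mathcal S|}{(1-\gamma)\lambda}}\Big(\sqrt{\delta_n}-\sqrt{\delta_{n+1}}\Big).$$
By (4.4), $Y_{n+1}\le e^{-\kappa+m_n}Y_n$. The $m_n$ telescope and $\delta_1\le|\mathcal S|W$, so their sum is at most $M$. Thus $Y_n\le Y_1e^{M-\kappa(n-1)}$, and (4.5) finishes the proof. ∎

**Proposition 4.9** (The exponent is optimal). *For every $|\mathcal A|\ge2$ and $c\in(0,1/|\mathcal A|]$, there is a three-state MDP with $c_{\rm ref}=c$ and the following property. Every reverse KL run started at $\pi_{\rm ref}$ with $S\le\varepsilon/(40\Gamma)$ satisfies*
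$$\inf_{n,s,a}\pi_{n,1}(a|s)\le\frac{c_*}{1-c},\qquad\lim_{n\to\infty}\frac{-\log\|\tilde V^*-\tilde V_n\|_\infty}n\le\frac{2\kappa}{(1-1/|\mathcal A|)^3}.$$

*Proof.* Take $u$ uniform and put $m=|\mathcal A|-1$. Two states are absorbing and have a uniform reference policy. All actions pay $r_{\max}$ in the first and $0$ in the second. The policies at these states never move.

At the third state, $m$ good actions pay $r_{\max}$ and lead to the first absorbing state. The remaining action pays $0$ and leads to the second. Give this bad action reference probability $c$, and each good action $(1-c)/m$. The action values are $V_{\max}$ and $0$, and $\nu_n=c_u=1/3$ at this state.

Let $p$ be the probability of the bad action. By Theorem 4.8 it tends to
$$p^*=\frac{ce^{-V_{\max}/\lambda}}{1-c+ce^{-V_{\max}/\lambda}}\le\min\Big\{c,\frac{c_*}{1-c}\Big\},$$
which gives the first claim.

By symmetry, the good actions have equal residuals. The difference $\xi=y_{\rm bad}-y_{\rm good}$ starts at $V_{\max}/\lambda$. Step $k$ multiplies it by the positive factor $1-\eta_k\lambda c_u(1+1/m)p(1-p)$. The value gap is asymptotic to $\lambda p^*(1-p^*)\xi^2/2$. Its exponent is therefore
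$$-2\sum_k\log(1-v_k),\qquad v_k=\eta_k\lambda c_u(1+1/m)p^*(1-p^*)\le c.$$
Since $-\log(1-v_k)\le v_k/(1-c)$, this is at most $2\kappa(1+1/m)/(1-c)^2$. The second claim follows from $c\le1/|\mathcal A|$. ∎

Letting $|\mathcal A|\to\infty$ shows that neither $c_*$ nor $2\kappa$ can be multiplied by a universal constant larger than 1.

## 5 Conclusion

For reverse KL regularization, we have located the worst-case limits of the convergence theorem of [1]. Without clipping, the stepsize threshold is exactly $4(1-\gamma)/\lambda$. With clipping and at least two inner steps, it is of order $\varepsilon(1-\gamma)/r_{\max}$ under the conditions of Corollary 4.6. The dependence of the safe stepsize on the rewards and on $\varepsilon$ is therefore caused by the clip itself. For runs started at the reference policy with the stepsizes of Theorem 4.8, the optimal worst-case exponent is $2S\lambda c_uc_{\rm ref}e^{-V_{\max}/\lambda}$.

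Three questions remain open here. First, the reference policy in Theorem 4.5 depends on $\lambda$ and gives the rewarding action a probability exponentially small in $r_{\max}/\lambda$. We do not determine the multi-step threshold for a fixed reference policy as $\lambda\to0$. Second, Corollary 4.6 takes the worst division of $S$ among the inner steps, so many small equal steps may tolerate a larger total. Third, for forward KL our bounds leave a factor of 2 in the one-step case with a uniform reference, and a factor of order $r_{\max}/\lambda$ in the multi-step case.
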